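# Pure Heads Suffice: Completeness of Index and Retrieval for Bounded-Gain Transformers on Lookup Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Small Transformers trained on multi-hop tasks have been observed to rely on two operations, a positional *Index* and a symbolic *Retrieval*. We ask whether a deep Transformer has any better mechanism available. We study tasks in which a fixed pattern of linearly related facts is planted in random tables, and no part of the pattern stands out without the query. For decoder-only Transformers of fixed depth, with any chosen set of layers required to be positional, we prove a dichotomy. If a finite program of Index and Retrieval steps solves the task, then pure heads of polylogarithmic size, given absolute position codes, reach inverse-polylogarithmic accuracy with the same sequence of layer types. Otherwise, every model whose Lipschitz constants, value norms and head counts are below a small power of the input length has polynomially small accuracy, at any width and with any positional encoding. Two consequences follow in this regime. One sequence of layer types can replace another exactly when it contains it as a subsequence, where a symbolic layer may stand in for a positional one. On the number multi-hop task, $L$ positional layers follow exactly $2^L-1$ hops and $L$ unrestricted layers follow exactly $3^{L-1}$.

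## 1 Introduction

A mechanistic explanation describes a network in a small vocabulary of operations. Its predictive value depends on whether that vocabulary is complete. If other mechanisms are available, the limitations of the listed operations say little about the network.

Urrutia et al. [1] proposed such a vocabulary for multi-hop reasoning, building on the distinction between positional and symbolic heads in [2]. They trained Transformers on a *number task*, whose hops are offsets, and a *letter task*, whose hops are symbol matches. Accuracy converged when the heads became pure, and the pure heads performed Index, performed Retrieval, or passed their input on. Their theory treats particular one-layer constructions. It leaves open whether impure heads can do more, whether the order of the head types matters, and what shortcuts of several hops per layer cost on long inputs.

We answer these questions for a class of tasks that includes large-vocabulary versions of both of theirs. We consider a single forward pass of a fixed-depth softmax decoder. We bound its number of heads and its *gain*, which measures Lipschitz constants and value norms. The bound allows logits that grow logarithmically with the input length. Our contributions are the following (Appendix A discusses related work).

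1. **Completeness.** We define a finite calculus with one rule for Index and one for Retrieval. It decides exactly which sequences of layer types solve which tasks in our class. In particular, impure heads never save a layer (Theorem 1).

2. **Order of layers.** We determine when one sequence of layer types can replace another. No fixed number of positional layers makes up for a missing symbolic layer, and the two types do not commute (Theorem 2).

3. **Shortcuts.** We compute exact hop capacities. On the letter task, after a first symbolic layer, each positional layer doubles the number of hops and each symbolic layer triples it. These shortcuts need only polylogarithmic gain. One more hop needs polynomial gain or polynomially many heads (Theorem 3).

Earlier analyses of information flow [3, 4] *assumed* that attention can only connect positions that already share information. The main step in our proof derives a rule of this kind from the architecture.

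## 2 Preliminaries

### 2.1 Lookup tasks

Let $N$ be a large prime and $\mathbb F=\mathbb Z/N\mathbb Z$. A *form* is a linear form with integer coefficients in a fixed finite set of variables.

**Definition 1 (Lookup task).** A lookup task consists of $k$ *facts*, a list of query forms and a list of answer forms. Fact $t$ has an *address* form $\alpha_t$ and $r_t\ge1$ *content* forms.

An input is generated as follows. Table $t$ has $N$ rows indexed by $\mathbb F$. Each row is one token, drawn independently and uniformly from $\mathbb F^{r_t}$. We call these tables the *background* $y$. Next we draw an independent uniform assignment $\xi$ of the variables. We *plant* each fact $t$ by overwriting row $\alpha_t(\xi)$ of table $t$ with the values of its content forms. The input lists tables $k,k-1,\dots,1$, followed by one token holding the values of the query forms. Its length is $n=kN+1$.

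The *accuracy* of a model is the probability that it outputs the values of the answer forms at $\xi$. An output is *valid* if it comes from some assignment consistent with the query and with all tables.

For a set $A$ of facts, let $V_A$ be the rational span of their address and content forms. Let $V_0$ be the span of the query forms. We write $\xi|_V$ for the values of the forms in $V$. Only finitely many subspaces will occur, so for large $N$ their dimensions and intersections are preserved modulo $N$.

A *copy* of $A$ is an assignment to $V_A$ under which each fact of $A$ agrees with its table. The background contains $N^{\operatorname{ex}(A)}$ copies on average, where
$$\operatorname{ex}(A)=\dim V_A-\sum_{t\in A}r_t .$$
The task is *camouflaged* if $\operatorname{ex}(A)\ge1$ for every nonempty $A$. Each part of the planted pattern then has at least $N$ look-alikes on average.

**Number task.** For $t=1,\dots,h$, fact $t$ has address $a_t$ and content $a_{t+1}$. The query is $a_1$ and the answer is $a_{h+1}$. Our embeddings may depend on position, so storing an address is equivalent to storing an offset.

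**Letter task.** Fact $t$ has an unrelated address $p_t$ and contents $(a_t,a_{t+1})$. The query and the answer are as before.

In both tasks $\operatorname{ex}(A)$ is the number of maximal intervals in $A$, so both are camouflaged.

### 2.2 Transformers, gain and profiles

We use the general attention layer of [1], with $H$ heads. The embedding $x_i^0\in\mathbb R^d$ is an arbitrary function of position $i$ and its token. A head has a logit function $\lambda(x_i,i,x_j,j)$ and a value function $\mathrm{Val}$. It returns the softmax-weighted average of $\mathrm{Val}(x_j)$ over $j\le i$. An activation function maps $x_i$ and the $H$ head outputs to the next state. After $L$ layers, the output is sampled from a softmax whose logits are functions of $x_n^L$. The whole model may depend on $N$.

**Definition 2 (Gain).** The model has gain $B\ge1$ if all values have Euclidean norm at most $B$, and every attention logit, value function, activation function and output logit is $B$-Lipschitz in each vector argument.

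For a pre-norm RoPE Transformer, the gain is at most polynomial in the weight norms, the logit scale, the width and the reciprocal of the normalization stabilizer.

A head is *positional* if its logit does not depend on $x_j$. It is *symbolic* if its logit does not depend on the argument $j$. These are the properties of [1, 2], required on all inputs. A *profile* is a word $u\in\{\mathsf P,\mathsf S\}^L$. A model *respects* $u$ if it has $L$ layers and all heads in its $\mathsf P$ layers are positional. Its $\mathsf S$ layers are unrestricted. It is *pure* if, in addition, all heads in its $\mathsf S$ layers are symbolic.

### 2.3 Index–Retrieval programs

**Definition 3 (Program).** A program is a finite ordered list of *sites*. It contains one site for each fact, in the order of the tables, and ends with a query site. Any number of *helper* sites may be inserted before the query site. The site of fact $t$ has address $\alpha_t$. Each helper $s$ has a nonzero form $\alpha_s$ as its address.

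After $\ell$ layers, site $s$ *holds* a set $K_\ell(s)$ of facts. Initially a fact site holds its own fact and all other sites are empty. The site *knows* the subspace
$$U_\ell(s)=\langle\alpha_s\rangle+V_{K_\ell(s)},$$
with $V_0$ in place of $\langle\alpha_s\rangle$ at the query site. In layer $\ell$, each site $s$ keeps its facts and adds $K_{\ell-1}(s')$ for every earlier site $s'$ that it can read:

- **Index** ($u_\ell=\mathsf P$): $s$ can read $s'$ if $\alpha_{s'}\in U_{\ell-1}(s)$.
- **Retrieval** ($u_\ell=\mathsf S$): $s$ can read $s'$ if $U_{\ell-1}(s)\cap U_{\ell-1}(s')\ne0$.

The program *succeeds* if the query site ends up knowing all answer forms.

Thus Index requires knowing where the other site is, and Retrieval requires sharing a symbol with it. A helper represents positions used as scratch space, one for each value of its address. Programs do not depend on $N$. By induction, a nonempty site other than the query site has $U_\ell(s)=V_{K_\ell(s)}$.

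## 3 Results

### 3.1 Completeness of Index and Retrieval

**Theorem 1 (Completeness).** *Fix a camouflaged lookup task and a profile $u$. There are constants $c,C>0$ such that the following holds for all large primes $N$.*

*(a) Suppose some program succeeds with profile $u$. Then a pure Transformer respecting $u$, with absolute position codes in its embedding and with width, head count and gain at most $\log^C N$, has accuracy at least $\log^{-C}N$. If the query site collects all facts, the output is valid with probability $1-o(1)$.*

*(b) Suppose no program succeeds with profile $u$. Then every Transformer respecting $u$, of any width, with head count and gain at most $N^c$, has accuracy at most $N^{-c}$.*

*A finite search decides which case holds.*

In case (a) we say that $u$ *solves* the task. The proofs are in Appendices B and C.

Part (b) extracts a program from the model. We replace each softmax head by sampled hard heads and record which planted facts affect each state. The switching lemma shows that few positions are affected. It also shows that a position that already holds a fact almost never acquires another that is statistically independent of what it knows. The remaining difficulty is that an arbitrary model comes with no addresses. We show that the subspaces from which a position can be located are closed under intersection, and that the zero subspace does not locate any affected position. A form in the intersection serves as the address.

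**Remark 1.** The gain restriction cannot be dropped at unrestricted width. One uniform head can average one-hot codes of all pairs (position, token). An activation with polynomial Lipschitz constant can then compute any function of the input.

**Remark 2.** Some tasks are solved by no profile. Take two facts with unrelated addresses and contents $a$ and $b$, with query $a+b$ and answer $a$. No site ever holds both facts, so the query site never acquires either. This is a planted, last-token form of the Match3 problem of [7].

### 3.2 Which profiles can replace which

Write $v\preceq u$ if there are layers $\ell_1<\dots<\ell_{|v|}$ of $u$ such that $u_{\ell_g}=\mathsf S$ whenever $v_g=\mathsf S$.

**Theorem 2 (Order).** *If $v\preceq u$, then $u$ solves every camouflaged lookup task that $v$ solves. Conversely, for each nonempty $v$ there is a camouflaged lookup task that is solved by exactly the profiles $u$ with $v\preceq u$.*

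For example, $\mathsf{PS}$ and $\mathsf{SP}$ are incomparable. Some task is solved by $s+1$ symbolic layers, but by no profile with only $s$ unrestricted layers, however many positional layers it has. Some task is solved by $L+1$ positional layers but not by $L$ unrestricted ones. The proof is in Appendix D.

### 3.3 Hop capacity and the price of shortcuts

**Theorem 3 (Capacity).** *Let $L,h\ge1$.*

1. *The profile $\mathsf P^L$ solves the $h$-hop number task if and only if $h\le2^L-1$. It never solves the letter task.*
2. *The profile $\mathsf S^L$ solves either task if and only if $h\le3^{L-1}$.*
3. *A profile that begins with $\mathsf S$ and has $p$ letters $\mathsf P$ and $s$ letters $\mathsf S$ solves the letter task if and only if $h\le2^p3^{s-1}$.*

*In each positive case the query site collects all facts.*

The proof is in Appendix D. The number task has a unique valid answer, so the pure model has accuracy $1-o(1)$ on it. In the letter task, the path from the query is unique with probability tending to $e^{-h}$. If we condition on this event, in line with the datasets of [1], the accuracy again drops from $1-o(1)$ to $O(N^{-c})$ at the threshold.

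The authors of [1] suggest that taking several hops per layer costs robustness to long inputs. Theorem 3 locates this cost when the vocabulary grows with the input. Up to the threshold, polylogarithmic gain and head count suffice. Beyond it, one of the two must grow as a power of the length.

## 4 Limitations and Future Work

Our results concern expressivity. They show that a pure solution exists at the same depth, but not that training finds it. They are asymptotic, with the task and depth fixed, and we do not optimize $c$. The pure models use absolute position codes and general Lipschitz position-wise maps. We do not treat narrow models with polynomial gain, generated reasoning tokens, or tasks that are not camouflaged. The proof also uses that the number of positions is proportional to $N$. The corresponding calculus for $N^2$ or more filler tokens remains open.

## A Related Work

**Positional and symbolic heads.** The impossibility results of [1, 2] concern one layer. The positional attention of [8] has input-independent weights, whereas our positional heads may choose their target from the query's content.

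**Rules of information flow.** Mușat [3] and the authors of [4] found the ternary growth pattern, and proved bounds for it under assumed propagation rules. The tripling program in Theorem 3 adapts their idea. RASP [9] is a programming language that compiles to Transformers. Theorem 1 gives a translation in both directions, layer for layer, on our class of tasks. Round lower bounds for parallel joins appear in [10], in a model with restricted messages.

**Depth lower bounds.** Sanford, Hsu and Telgarsky [5] implement pointer doubling and prove a logarithmic depth lower bound under a conjecture on parallel computation. Chen, Peng and Wu [6] prove unconditional depth separations for decoders of small width and precision, using a particular composition task. We restrict gain instead, so our bounds are incomparable with theirs. Neither work distinguishes head types or classifies a family of tasks.

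**Techniques.** Sparse sampling of attention is related to the covering arguments of [12]. Hard attention was connected to small-depth circuits in [11]. Tracking the planted elements that affect each gate, and bounding their effect by random restrictions, is Rossman's method [14, 15]; Lemma C.3 adapts it. The intersection step is an elementary common-information argument in the spirit of [16]. The task in Theorem 2 resembles Wagner's tree of collisions [17].

## B Proof of Theorem 1(a)

Constants may depend on the task, the profile and the program. Throughout the appendices, $m=\lceil\log^2N\rceil$ and $\Delta=\lceil e(m+1)^k\rceil$.

**Lemma B.1 (Few copies).** *Fix a nonempty set $A$ of facts and a nonzero form $\mu\in V_A$. With probability $1-N^{-\omega(1)}$, each value of $\mu$ is taken by at most $\Delta N^{\operatorname{ex}(A)-1}$ copies of $A$. This holds both in the background and in the planted input.*

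*Proof.* Let $X$ count the background copies with a given value of $\mu$. Condition on the presence of fewer than $m$ given copies. This fixes at most $m$ rows in each table. There are at most $(m+1)^k$ ways to choose which of these rows a further copy reuses.

If it reuses none, the expected number of possibilities is at most $N^{\operatorname{ex}(A)-1}$. If it reuses rows for a nonempty set $A'$ of facts, then it is determined on $V_{A'}$. The expected number is then at most $N^{\operatorname{ex}(A)-\operatorname{ex}(A')}\le N^{\operatorname{ex}(A)-1}$. Hence
$$\mathbb E X^m\le\big((m+1)^kN^{\operatorname{ex}(A)-1}\big)^m.$$
Markov's inequality and a union bound over values give failure probability at most $Ne^{-m}$. The planted tables have density at most $N^{\sum_t r_t}$ with respect to the background. ∎

**Tight sets.** Call $A$ *tight* if $\operatorname{ex}(A)=1$. Single facts are tight. If $A,A'$ are tight and $V_A\cap V_{A'}\ne0$, then $A\cup A'$ is tight. For disjoint sets this follows from $\operatorname{ex}(A\cup A')=2-\dim(V_A\cap V_{A'})$. For overlapping sets it follows from $\operatorname{ex}(A\cup A')\le2-\operatorname{ex}(A\cap A')$.

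All nonempty sets read by an empty helper have its address in their span. By induction, every nonempty set held outside the query site is therefore tight.

**Placing the sites.** Discard the helpers that precede all fact sites, since they stay empty. Give each helper between fact site $t$ and the next non-helper site its own window of $\lfloor N/\log N\rfloor$ rows at the end of table $t$, in program order. Each row of a window hosts $O(\log N)$ values of that helper's address, so that all values are covered. Reserve position 1 as a default target.

Call the remaining rows *usable*. A usable row $a$ of table $t$ hosts fact site $t$ with address value $a$. All hosts of an earlier site now precede all hosts of a later one. The planted rows are usable with probability $1-o(1)$.

**Candidates.** After layer $\ell$, the host of site $s$ with value $a$ stores a list of *candidates*. These are all assignments to $U_\ell(s)$ that give $\alpha_s$ the value $a$ and are copies of $K_\ell(s)$ on usable rows. The last position stores the analogous assignments that agree with the query token.

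For each read of a nonempty site $s'$ by $s$, fix a nonzero form $\mu\in U_{\ell-1}(s)\cap U_{\ell-1}(s')$. In a $\mathsf P$ layer take $\mu=\alpha_{s'}$. An assignment is a new candidate exactly when its restrictions are old candidates of $s$ and of all the nonempty sites read. So it suffices to fetch, for each old candidate, the candidates of $s'$ with the same value of $\mu$.

Call the input *good* if Lemma B.1 holds for all these forms and all addresses. On a good input, tightness shows that each fetch involves at most $\Delta$ candidates. All lists therefore have size $\Delta^{O(1)}$. We encode a position together with its lists as a $\pm1$ vector of polylogarithmic length. Put $\beta=2\log n$.

**Index heads.** In a $\mathsf P$ layer, an old candidate determines the offset $o$ of the host to be read. Let $b$ be least with $2^b>n$, and use the RoPE frequencies $\theta_g=2\pi2^{g-b}$ for $0\le g<b$. A constant key and a query encoding $o$ give the positional logit
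$$\beta\sum_{g<b}\cos\big(\theta_g(i-j-o)\big).$$
This equals $\beta b$ at $j=i-o$. At every other position one cosine equals $-1$, so the logit is at most $\beta(b-2)$. Use one head for each candidate slot and each site read. Idle heads take $o=0$.

**Retrieval heads.** In an $\mathsf S$ layer, use one head for each read, each candidate slot of the reader and each candidate slot of the key. The query is a $\pm1$ code, of length $b'=O(\log N)$, for the pair consisting of $s'$ and the desired value of $\mu$. The key is the code for its own site and the value of $\mu$ in its slot. Idle queries and idle keys use two different reserved codes. The logit is $\beta$ times the inner product.

Matches score $\beta b'$ and other keys score at most $\beta(b'-2)$. With one extra coordinate, the state of position 1 emits a key that always scores $\beta(b'-1)$. This head is symbolic. On good inputs it has between $1$ and $\Delta$ maximizers.

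**Values and activations.** In both kinds of head, the non-maximizers have total weight at most $1/n$. Give each possible state a $0/1$ value vector so that any $2\Delta$ of these vectors are linearly independent. A greedy choice over $\mathbb F_2$ achieves this with length $O(\Delta)$ times the state length, and independence over $\mathbb F_2$ implies independence over $\mathbb R$.

Different nonempty sets of at most $\Delta$ states then have different averages. These averages differ by at least $\Delta^{-2}$ in some coordinate. So on good inputs, two arguments of the activation that call for different next states are at distance at least $\Delta^{-2}-2/n$. The required activation is thus Lipschitz, with polylogarithmic constant, on the arguments that occur. The same holds for the query, key and value maps. Extend all these maps coordinatewise by McShane's theorem, which preserves the Lipschitz constant of a real function, and clip them to their ranges.

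**Output.** Give logit $C'\log N$ to each answer arising from a final candidate, and logit $0$ to the others. Extend as above. For a large constant $C'$, the output is within $o(1)$ of uniform on these answers. With probability $1-o(1)$ they number $\Delta^{O(1)}$ and include the planted answer. If the query site holds all facts, they are all valid. ∎

## C Proof of Theorem 1(b)

Suppose that the conclusion fails for every $c>0$. Then along a sequence of primes there are models respecting $u$ with $B,H=N^{o(1)}$ and accuracy at least $2\delta$, where $\delta=N^{-o(1)}$. We construct a successful program.

### C.1 From softmax to hard attention

A *hard model* with $H'$ heads has initial states $s_i^0=(i,\text{token}_i)$. In layer $\ell$, each head has a total order on the possible states of layer $\ell-1$, determined by $s_i^{\ell-1}$. The head selects the best of $s_1^{\ell-1},\dots,s_i^{\ell-1}$. The new state $s_i^\ell$ consists of $s_i^{\ell-1}$ and all selected states. The output is a function of $s_n^L$. In a $\mathsf P$ layer, we require the selected positions to be determined by $s_i^{\ell-1}$.

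**Lemma C.1 (Sampling).** *There are hard models with $H'=N^{o(1)}$ and accuracy at least $\delta$.*

*Proof.* Replace each head output by the mean of $M$ values sampled independently from its attention distribution. The expected distance of this mean from the exact average is at most $B/\sqrt M$. By the bounded differences inequality, the distance exceeds $B/\sqrt M+\eta/2$ with probability at most $e^{-M\eta^2/(8B^2)}$. So for $M=O(B^2\eta^{-2}\log(nH/\delta))$, all sampling errors are at most $\eta$, except with probability $\delta/2$.

Let $e_\ell$ be the largest state error after layer $\ell$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the attention weights change by at most $4Be_{\ell-1}$ in $\ell_1$. Hence
$$e_\ell\le Be_{\ell-1}+BH\big(5B^2e_{\ell-1}+\eta\big),\qquad e_L\le(7HB^3)^L\eta .$$
Take $\eta=\delta/(4B(7HB^3)^L)$. The accuracy then drops by at most $\delta$ in total, and $M=N^{o(1)}$.

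A softmax sample is obtained by adding independent standard Gumbel variables to the logits and taking the maximizer. By averaging, we can fix these variables and the output randomness without lowering the accuracy. Break ties by position. The result is a hard model with $HM$ heads, since each hard state determines the corresponding vector state. In a $\mathsf P$ layer, the perturbed logits still ignore the keys. ∎

### C.2 Planted facts rarely affect a given position

The *$R$-list* $\hat s_i^\ell$ consists of $s_i^{\ell-1}$ and, for each head, the best $\min(R,i)$ states in order. It determines $s_i^\ell$.

A $p$-random restriction leaves each Boolean variable free with probability $p$ and fixes it uniformly otherwise. We use Håstad's switching lemma [13]: after such a restriction, a CNF or DNF of width $w$ has decision-tree depth at least $m$ with probability at most $(5pw)^m$.

**Lemma C.2 (Restriction).** *Let $R=N^{o(1)}$, and let each token depend on at most one Boolean variable. There is $p=N^{-o(1)}$, depending only on $N,H',R,L$, such that after a $p$-random restriction all $R$-lists have decision trees of depth at most $m$, with probability $1-N^{-\omega(1)}$.*

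*Proof.* First, a decision tree of depth $w$ with arbitrary outputs retains depth at least $m$ with probability at most $(2pw)^m$. Indeed, if it does, a uniform completion queries at least $m$ free variables with probability at least $2^{-m}$. The completed input is independent of the set of free variables, so the latter event has overall probability at most $(pw)^m$.

Suppose all states of layer $\ell-1$ have depth at most $m$. Fix a position $i$ and a head. A comparison of two positions has depth at most $3m$. Position $j$ has rank at most $r\le R$ exactly when every set of $r$ other positions contains one that does not beat $j$. This is a CNF of width at most $3mR$. A restriction with parameter $1/(30mR)$ gives it depth at most $m$.

Each bit of the position of rank $r$ is now a DNF of width at most $2m$. A restriction with parameter $1/(20m)$ gives it depth at most $m$. Reading these bits and then the corresponding states computes the $R$-list in depth at most $3H'Rm^2$. A restriction with parameter $1/(12H'Rm^2)$ reduces this to $m$.

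Each step fails with probability at most $2^{-m}$ for each of $N^{O(1)}$ functions. Repeat for all $L$ layers. ∎

**Lemma C.3 (Invisibility).** *For each $R=N^{o(1)}$ there is $\Gamma=N^{o(1)}$ such that all but an $N^{-\omega(1)}$ fraction of backgrounds $y$ have the following property. Fix any query token, and plant any set $Z$ of facts according to any fixed assignment. For every set $A$ disjoint from $Z$ and all $i,\ell$, planting $A$ according to a uniform assignment changes $\hat s_i^\ell$ with probability at most $\Gamma/N$.*

*Proof.* There are $N^{O(1)}$ choices, so fix one, with $A\ne\emptyset$. Let $\pi(y)$ be the probability in question. Draw an independent background $y'$, and a set $I$ containing each row independently with probability $p$. Consider the $R$-list as a function of one bit for each row in $I$, which selects its token from $y$ (bit 0) or from $y'$ (bit 1). The rows planted for $Z$ stay overwritten.

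By the symmetry between $y$ and $y'$ in each row, this function is distributed as a $p$-random restriction. Call $(y,y',I)$ a *failure* if it has no decision tree of depth $m$, or if Lemma B.1 fails in $y'$ for $A$ and some $\alpha_t$ with $t\in A$. By Lemmas B.1 and C.2 and Markov's inequality, all but an $N^{-\omega(1)}$ fraction of $y$ have conditional failure probability $N^{-\omega(1)}$. Fix such a $y$.

Let $X$ count the copies of $A$ in $y'$ whose rows lie in $I$ and whose planting changes the $R$-list. By linearity,
$$\mathbb E[X\mid y]=\pi(y)\,p^{|A|}N^{\operatorname{ex}(A)}.$$
Without failure, each counted copy uses one of the at most $m$ rows that the tree queries on the all-zero input. So $X\le m\Delta N^{\operatorname{ex}(A)-1}$. In any case $X\le N^{O(1)}$. Thus $\pi(y)\le2m\Delta p^{-k}/N$. ∎

### C.3 Extracting a program

Put $\nu=(\log N)/\delta=N^{o(1)}$. Call an event *negligible* if it has probability $O(1/\nu)=o(\delta)$ over $(y,\xi)$. We exclude a bounded number of negligible events, beginning with the exceptional backgrounds in our two uses of Lemma C.3.

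**Relevant facts.** For a set $Z$ of facts, let $x_Z$ be the background with only $Z$ planted according to $\xi$, followed by the query token. Define
$$T_\ell(i)=\{t:\ s_i^\ell(x_Z)\ne s_i^\ell(x_{Z\cup\{t\}})\text{ for some }Z\}.$$
These sets increase with $\ell$, and $s_i^\ell(x_Z)=s_i^\ell(x_{Z\cap T_\ell(i)})$. Write $W_\ell(i)=V_{T_\ell(i)}$ for $i<n$, and $W_\ell(n)=V_0+V_{T_\ell(n)}$. By causality, states at positions $i<n$ do not depend on the query token.

Call $i<n$ *active* if $T_L(i)\ne\emptyset$. Lemma C.3 with $R=1$ shows that, given $y$, each position is active with probability at most $\Gamma_1/N$, for some $\Gamma_1=N^{o(1)}$. Set $R=\lceil k\Gamma_1\nu\rceil+2$. Outside a negligible event, fewer than $R$ positions have a state that varies with $Z$. We use this $R$ from now on. We also exclude the event that a planted token equals the token it overwrites, so all planted rows are active.

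**Reads.** Let $t\in T_\ell(i)\setminus T_{\ell-1}(i)$, and choose $Z$ as in the definition of $T_\ell(i)$. The heads at $i$ use the same orders on $x_Z$ and $x_{Z\cup\{t\}}$, and one of them selects different states. Let $\sigma$ be the better of these two states, and let $j$ be its position. Then $\sigma$ is absent on the other input, so $t\in T_{\ell-1}(j)$. In particular $j<i$. Choose one such $j$ for each pair $(i,t)$, and call $i\to j$ a *read* in layer $\ell$.

Put $A=T_{\ell-1}(i)$ and $A'=T_{\ell-1}(j)$. Intersect both planted sets with $A\cup A'$. The states of $i$ and $j$ in layer $\ell-1$ do not change, and fewer than $R$ other states do. So $\sigma$ remains among the best $R$ on one input and remains absent on the other. Therefore
$$Z\mapsto\hat s_i^\ell(x_Z)\text{ is not constant on the subsets of }A\cup A'.\tag{1}$$
Call the read *initial* if $i<n$ and $A=\emptyset$.

Starting from the pair $(n,L)$, retain reads recursively. For a retained pair $(i,\ell)$, keep each read $i\to j$ in a layer $\ell'\le\ell$, and retain $(j,\ell'-1)$. The recursion has depth at most $L$ and branching at most $k$. The retained positions, together with the planted rows, will be our sites. There are at most $c_0=(k+1)^L+k$ of them, and all except $n$ are active.

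**Short lists of positions.** Let $\mathcal V$ be the finite family of all intersections of the subspaces $V_Z$, $V_0+V_Z$ and $\langle\alpha_t\rangle$. For $V\in\mathcal V$, let $\Lambda_V$ consist of the following positions below $n$:

1. the planted rows of the facts $t$ with $\alpha_t\in V$;
2. the positions with an $R$-list that differs between $x_\emptyset$ and $x_Z$, for some $Z$ with $V_Z\subseteq V$;
3. the positions selected in a $\mathsf P$ layer, on some $x_Z$ with $V_Z\subseteq V$, by a position from item 2, or by position $n$ if $V_0\subseteq V$.

This list is a function of $(y,\xi|_V)$. By Lemma C.3 its expected size is $N^{o(1)}$. If it exceeds $\nu$ times this bound, redefine it to be empty; we exclude that negligible event. Note that $i\in\Lambda_{W_\ell(i)}$ whenever $i<n$ and $T_\ell(i)\neq\emptyset$.

**Claim 1 (Shared symbols).** *Outside a negligible event, every non-initial read $i\to j$ in layer $\ell$ satisfies $W_{\ell-1}(i)\cap W_{\ell-1}(j)\ne0$.*

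*Proof.* Fix $\ell$, the sets $A,A'$, and whether $i=n$. This fixes $V=W_{\ell-1}(i)$. Suppose $V\cap V_{A'}=0$, so that $A$ and $A'$ are disjoint. Condition on $(y,\xi|_V)$. Then $\xi|_{V_{A'}}$ is uniform, and $i$ must lie in the now fixed set $\Lambda_V\cup\{n\}$.

By (1), there are $Z\subseteq A$ and $Z'\subseteq A'$ with $\hat s_i^\ell(x_Z)\ne\hat s_i^\ell(x_{Z\cup Z'})$. For each choice of $i,Z,Z'$, Lemma C.3 bounds the probability of this by $\Gamma/N$. The union has probability $N^{-1+o(1)}$. ∎

**Addresses.** Link two sites if a retained initial read in a $\mathsf P$ layer joins them. A *class* is a connected component of the sites below $n$ under these links. The *constraints* of a class $\mathcal C$ are the following subspaces:

- (C1) $\langle\alpha_t\rangle$, if the planted row of fact $t$ is in $\mathcal C$;
- (C2) $W_{\ell-1}(j)$, for each retained initial read $i\to j$ in layer $\ell$ with $i\in\mathcal C$;
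- (C3) $W_{\ell-1}(i)$, for each retained non-initial read $i\to j$ in a $\mathsf P$ layer $\ell$ with $j\in\mathcal C$.

Every class has a constraint, because each of its sites is a planted row or makes a retained initial read.

**Claim 2 (Common address).** *Outside a negligible event, the constraints of each class have nonzero intersection.*

*Proof.* For each constraint $V$ of $\mathcal C$, the list $\Lambda_V$ meets $\mathcal C$. For (C1) this is item 1. For (C2) it follows from (1) and item 2. For (C3) it is item 3, because the position selected by $i$ depends only on its own state.

We first enlarge the lists so that they contain whole classes. Form a graph on the positions below $n$ by joining $i$ to each position that it selects in a $\mathsf P$ layer on the background. This graph depends only on $y$ and has at most $kNLH'$ edges. It contains every link, because the state making an initial read does not vary with $Z$.

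Delete the vertices of degree greater than $H'\Gamma_1\nu$. There are $O(N/(\Gamma_1\nu))$ of them, so the event that one is active is negligible. Let $\Lambda_V^0$ be the set of vertices within distance $c_0$ of $\Lambda_V$ in the remaining graph. It has size at most some $M_0=N^{o(1)}$, and it contains $\mathcal C$ whenever $V$ is a constraint of $\mathcal C$.

Next, for $W\in\mathcal V$ and $0\le g<|\mathcal V|$, define
$$\Lambda_W^{g+1}=\Big\{i:\ \Pr\big[i\in\Lambda_V^g\ \big|\ y,\xi|_W\big]\ge\frac1{\nu M_g}\text{ for some }V\in\mathcal V\text{ with }V\supseteq W\Big\}.$$
This is a function of $(y,\xi|_W)$. It contains $\Lambda_W^g$ and has size at most $M_{g+1}=|\mathcal V|\nu M_g^2=N^{o(1)}$.

If $W=V\cap V'$, then $\xi|_V$ and $\xi|_{V'}$ are independent given $\xi|_W$. Conditionally on $(y,\xi|_W)$, we get
$$\Pr\big[\Lambda_V^g\cap\Lambda_{V'}^g\not\subseteq\Lambda_W^{g+1}\big]\le\sum_{i\notin\Lambda_W^{g+1}}\Pr[i\in\Lambda_V^g]\,\Pr[i\in\Lambda_{V'}^g]\le\frac1\nu .$$
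Exclude these events. Intersecting one constraint at a time gives $\mathcal C\subseteq\Lambda_W^{|\mathcal V|}$, where $W$ is the intersection of all constraints of $\mathcal C$.

The list for $W=0$ depends only on $y$, so it contains an active position with probability $N^{-1+o(1)}$. Exclude this event too. Then $W\ne0$. ∎

**The program.** Order the sites by position. Give all sites of a class the same address, a nonzero form in the intersection of its constraints. By (C1), this agrees up to a scalar with the address of any fact site in the class.

We show by induction on $\ell$ that $T_\ell(i)\subseteq K_\ell(i)$ whenever a pair $(i,\ell')$ with $\ell'\ge\ell$ is retained. This is clear for $\ell=0$. For the inductive step, it suffices to check that each retained read $i\to j$ in layer $\ell$ is allowed.

- A non-initial read in an $\mathsf S$ layer is allowed by Claim 1.
- An initial read in an $\mathsf S$ layer is allowed because the address of $i$ lies in $W_{\ell-1}(j)$, by (C2).
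- A non-initial read in a $\mathsf P$ layer is allowed because the address of $j$ lies in $W_{\ell-1}(i)$, by (C3).
- An initial read in a $\mathsf P$ layer is allowed because the two sites have the same address.

Hence the query site knows $W_L(n)$.

**Conclusion.** Fix $Z$ such that some answer form lies outside $V_0+V_Z$. The output on $x_Z$ is a function of $(y,\xi|_{V_0+V_Z})$, so it is correct with probability at most $1/N$. The output on the true input equals the output on $x_{T_L(n)}$. So with probability at least $\delta-2^k/N$, the space $W_L(n)$ contains all answer forms. For large $N$, some such outcome avoids every excluded event, and its program succeeds. This proves (b).

Applying this argument to the model from (a) shows that if any program succeeds, then one with at most $c_0$ sites does. Its addresses can be taken from a list containing one nonzero form from each nonzero member of $\mathcal V$. There are finitely many such programs. ∎

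## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

Every Index read is also a Retrieval read, and additional layers only enlarge the sets held. This proves the first statement.

**The task.** Let $q=|v|$. Take a complete binary tree with leaves $0,\dots,2^q-1$ from left to right. Each leaf $t$ has variables $c_{t,1},\dots,c_{t,q}$. Those of leaf $0$ form the query. Each leaf $t\ge1$ is a fact, with an address variable $\alpha_t$ and with contents $c_{t,1},\dots,c_{t,q}$ and a label $z_t$. The answer is $\sum_tz_t$, so a successful program must collect all facts.

For each subtree of height $g\ge1$, let $X$ and $Y$ be the leaf sets of its left and right halves. Impose the relation
$$\sum_{t\in X}c_{t,g}=\begin{cases}\alpha_{\min Y}&\text{if }v_g=\mathsf P,\\[2pt] \sum_{t\in Y}c_{t,g}&\text{if }v_g=\mathsf S.\end{cases}$$
Distinct relations use disjoint variables. Eliminating one variable from each gives a lookup task. For a set $A$ of leaves, let $V_A$ be the span of their variables. Its dimension is the number of these variables minus the number of relations supported inside $A$.

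Associate with each relation the edge $\{\min X,\min Y\}$. These edges form a tree on the leaves, and deleting this edge separates $Y$ from the other leaves. A nonempty set $A$ therefore supports at most $|A|-1$ relations, so the task is camouflaged.

The profile $v$ solves it without helpers. In layer $g$, the site $\min X$ holds $X$ and reads the site $\min Y$, which holds $Y$.

**Connected sets.** Call a set of leaves *connected* if the edges of the relations it supports connect it. If a connected set contains both ends of an edge, then it supports that edge's relation.

Let $A,A'$ be disjoint connected sets. Then $\dim(V_A\cap V_{A'})$ is the number of relations supported in their union but in neither set. The edge of such a relation must join $A$ to $A'$, and there is at most one such edge. In particular, two connected sets whose spans intersect nontrivially have a connected union.

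Regard the query site as holding leaf $0$. By induction, all nonempty sets held in any program are connected.

**Necessity.** Take a successful program with profile $u$. Let $\tau_g$ be the first layer after which some site holds all leaves of a subtree of height $g$, with $\tau_0=0$. Let $X,Y$ be the halves of this subtree, let $e$ be its edge, and put $\sigma=\sum_{t\in X}c_{t,g}$. Consider the nonempty sets that the site combines in layer $\tau_g$, including its own.

If one of them contains both ends of $e$, then it contains $X$. This case requires $v_g=\mathsf P$, since otherwise that set would already contain the whole subtree.

Otherwise each set lies on one side of $e$, and both sides occur. If the site was nonempty, pair its own set with a set from the other side. If it was an empty helper, take one set from each side; both have its address in their span. Either way we obtain sets $A,A'$ on opposite sides whose spans intersect nontrivially. Their union supports the relation of $e$. So one of them contains $X$, and $V_A\cap V_{A'}=\langle\sigma\rangle$.

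In both cases $X$ was held before layer $\tau_g$, so $\tau_{g-1}<\tau_g$.

Now suppose $v_g=\mathsf S$ and $u_{\tau_g}=\mathsf P$. By the Index rule, one of the nonempty sites read has its address in $V_A\cap V_{A'}=\langle\sigma\rangle$. No fact site has such an address. Consider the first layer in which a helper with such an address becomes nonempty. It is not a $\mathsf P$ layer, because there an empty helper reads only sites with its own address. So it is an $\mathsf S$ layer, in which the helper reads a set whose span contains $\sigma$. Such a set contains $X$ or $Y$. This layer therefore comes after $\tau_{g-1}$ and before $\tau_g$.

Thus each interval $(\tau_{g-1},\tau_g]$ contains a layer, and it contains an $\mathsf S$ layer when $v_g=\mathsf S$. Hence $v\preceq u$. ∎

### D.2 Proof of Theorem 3

In both tasks, $V_0$ and all $V_A$ are spanned by variables. Replacing each helper's address by the first variable occurring in it preserves every read from a nonempty site. So we may assume that addresses are variables.

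**Positional profiles.** Consider the number task after $\ell$ layers of type $\mathsf P$. By induction, a site with address $a_t$ holds only facts in $[t,t+2^\ell-1]$, and the query site holds only facts in $[1,2^\ell-1]$. Without helpers, the fact sites and the query site attain these bounds, truncated at $h$.

In the letter task, sites with address $a_t$ stay empty under $\mathsf P$ layers. So does the query site.

**Upper bounds when the first layer is $\mathsf S$.** View fact $t$ as the edge between $a_t$ and $a_{t+1}$ on a path. Give each site an *anchor* on this path. The query site has anchor $a_1$, and a helper with address $a_t$ has anchor $a_t$. Fact site $t$, and any helper with address $p_t$, has anchor $a_{t+1}$. Say that the program has *radius* $\rho$ if both ends of every held fact are within distance $\rho$ of the holder's anchor.

After the first layer the radius is $1$. Here we use that fact site $t$ cannot read the later fact site $t-1$.

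In a further $\mathsf S$ layer, the two sites in a read share a variable $a_t$ or $p_t$. Then $a_t$ or $a_{t+1}$, respectively, is within distance $\rho$ of both anchors. So the radius becomes at most $3\rho$. In a $\mathsf P$ layer of the letter task, the anchor of a site read is within distance $\rho$ of the reader's anchor. So the radius becomes at most $2\rho$. Success requires radius at least $h$, which gives the upper bounds in parts 2 and 3.

**Matching programs.** After the last fact site, place $L$ successive groups of helpers, each with addresses $a_1,\dots,a_{h+1}$. Let $\rho_1=1$, and let $\rho_\ell$ be $2\rho_{\ell-1}$ or $3\rho_{\ell-1}$ according as $u_\ell$ is $\mathsf P$ or $\mathsf S$. We claim that after layer $\ell$, the query site and the helpers in groups $\ell,\dots,L$ hold all facts within distance $\rho_\ell$ of their anchors.

For $\ell=1$ they read the adjacent facts. In a later $\mathsf P$ layer they read the helpers of group $\ell-1$ within distance $\rho_{\ell-1}$. In a later $\mathsf S$ layer they read those within distance $2\rho_{\ell-1}$. This proves the claim. When $h\le\rho_L$, the query site collects all $h$ facts. ∎
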